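\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\att}{\rightsquigarrow}
\newcommand{\opp}[2]{\ensuremath{\textbf{OPP:}\,#1\att #2}}
\newcommand{\pdef}[2]{\ensuremath{\textbf{PRO:}\,#1\att^{+} #2}}
\newcommand{\pneg}[2]{\ensuremath{\textbf{PRO:}\,#1\att^{-} #2}}
\newcommand{\ok}{\ensuremath{\textbf{OPP:\,ok}}}
\newcommand{\win}{\ensuremath{\textbf{PRO:\,win}}}
\newcommand{\naf}{\mathord{\sim}}

\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Short Proofs for Explanation Dialogues\\
in Finitely Branching Abductive Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, from the definitions alone, that the skeptical and
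credulous explanation dialogues of Booth, Gabbay, Kaci, Rienstra and van der
Torre are sound and complete. Two conditions left tacit in the original
statements are shown to be needed: a dialogue must start from an argument of
the explaining framework, and completeness requires finite branching. We also
prove their instantiation theorem for abductive logic programs directly, with
the observation corrected to include arguments that a hypothesis creates.
\end{abstract}

\section{Introduction}

When an argumentation framework~\cite{dung} (an \emph{AF}) fails to support an
observation, one can look for a modified AF that does. Booth et
al.~\cite{booth} treat such a modification as an abductive explanation, and
they search all candidates at once by means of a dialogue between a proponent
and an opponent. Their main result~\cite[Theorems 1 and 2]{booth} says that
these dialogues find exactly the explanations, for skeptical and for credulous
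support.

Their proofs are sketches that rest on the theory of Dung's semantics. In the
skeptical case, an auxiliary AF with two new arguments is used to reduce support
to membership in the grounded extension. That extension is then obtained by
iterating the characteristic function, and a dialogue is built by induction on
the stages. The credulous case needs the further fact that admissible sets
extend to complete extensions.

Most of this apparatus can be dropped. The rules of the skeptical dialogue
already say that the arguments on which the proponent can win form the least set
closed under defence, so there are no stages to count. The two kinds of dialogue
then need just one fact about AFs, and it is the same fact: between an
admissible set and a closed superset lies a complete extension. This leads to
two results.

\begin{enumerate}
\item We derive both dialogue theorems from two elementary lemmas, with one
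induction for each theorem and no imported results. The dialogue must start from
an argument of the explaining AF. For completeness, each argument must have
finitely many potential attackers, which is automatic if there are finitely many
candidate AFs. Without either condition the theorems are false
(remark~\ref{rem:conditions}).

\item We give a direct proof of the instantiation theorem for abductive logic
programs~\cite[Theorem 4]{booth}, after a necessary correction to its
observation (remark~\ref{rem:query}). The original proof invokes results of Wu
et al.~\cite{wu}, which we replace by a short calculation.
\end{enumerate}

Sections~\ref{sec:prelim} and~\ref{sec:aaf} contain the definitions and the
first lemma. The main proof is in section~\ref{sec:dialogues}.
Section~\ref{sec:lp}, which is independent of it, deals with logic programs.
Section~\ref{sec:related} traces the sources of the ideas and
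section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We describe Dung's semantics~\cite{dung} by means of two operators, as
in~\cite{grossimodgil}.

\begin{definition}
An \emph{AF} is a pair $G=(B,\to)$ of a finite set $B$ of arguments and an attack
relation ${\to}\subseteq B\times B$. For $E\subseteq B$, let $n(E)$ be the set of
arguments in $B$ that no member of $E$ attacks, and put $d(E)=n(n(E))$. We call
$E$
\begin{itemize}
\item \emph{conflict-free} if $E\subseteq n(E)$,
\item \emph{admissible} if it is conflict-free and $E\subseteq d(E)$,
\item \emph{closed} if $d(E)\subseteq E$,
\item a \emph{complete extension} if it is admissible and closed.
\end{itemize}
\end{definition}

Thus $x\in d(E)$ iff $E$ \emph{defends} $x$, that is, each attacker of $x$ is
attacked by a member of $E$. The operator $n$ reverses inclusions, so $d$
preserves them.

\begin{lemm}\label{lem:between}
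If $E_0\subseteq C$ with $E_0$ admissible and $C$ closed, then some complete
extension $E$ satisfies $E_0\subseteq E\subseteq C$.
\end{lemm}

\begin{proof}
Let $E$ be a maximal admissible set between $E_0$ and $C$. Apply $d$ to
$E\subseteq n(E)$ and to $E\subseteq d(E)$. Since $d$ commutes with $n$, this
shows that $d(E)$ is admissible. As $E\subseteq d(E)\subseteq d(C)\subseteq C$,
maximality gives $d(E)=E$.
\end{proof}

\section{Abductive AFs}\label{sec:aaf}

The following model is due to Booth et al.~\cite{booth}. We say that two sets
\emph{meet} if they have a common element.

\begin{definition}
An \emph{abductive AF} (\emph{AAF}) is a pair $M=(F,I)$, where $I$ is a set of
AFs and $F\in I$. An \emph{observation} is a set $X$ of arguments. An AF $G\in I$
\emph{explains skeptical} (resp.\ \emph{credulous}) \emph{support} for $X$ if $X$
meets every (resp.\ some) complete extension of $G$.
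\end{definition}

In~\cite{booth} an observation consists of arguments of $F$, a restriction we do
not need. We write $y\att_I x$ if $y$ attacks $x$ in at least one member of $I$.
We call $M$ \emph{finitely branching} if $\{y\mid y\att_I x\}$ is finite for every
$x$. This holds whenever $I$ is finite.

\section{Explanation dialogues}\label{sec:dialogues}

The opponent OPP raises every attack that occurs anywhere in $I$. The proponent
PRO answers each one, either by denying that it is present or by attacking the
attacker. The skeptical and credulous rules~\cite[Definitions 9 and 10]{booth}
differ only in what follows such a counterattack, so we state them together.

\begin{definition}\label{def:reply}
A \emph{reply to $x$} is a finite sequence of moves
\[
(\opp{y_1}{x})\cdot S_1\cdot\ldots\cdot(\opp{y_k}{x})\cdot S_k\cdot(\ok),
\]
where $\{y_1,\dots,y_k\}=\{y\mid y\att_I x\}$ and each $S_i$ is either
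\begin{itemize}
\item a \emph{negation} $(\pneg{y_i}{x})$, or
\item a \emph{defence} $(\pdef{z}{y_i})$ with $z\att_I y_i$, followed by a
\emph{continuation} for $z$.
\end{itemize}
The arguments $z$ that open the sequences $S_i$ are the \emph{defenders} of the
reply. Continuations are defined recursively.
\begin{itemize}
\item In a \emph{skeptical reply to $x$}, a continuation for $z$ is a skeptical
reply to $z$.
\item In a \emph{credulous reply to $(x,Z)$}, where the \emph{memory} $Z$ is a set
of arguments, a continuation for $z$ is empty if $z\in Z$, and is a credulous
reply to $(z,Z\cup\{z\})$ otherwise.
\end{itemize}
A \emph{skeptical} (resp.\ \emph{credulous}) \emph{explanation dialogue} for $X$
consists of a skeptical reply to $x$ (resp.\ a credulous reply to $(x,\{x\})$) for
some $x\in X$, followed by $\win$.
\end{definition}

\begin{definition}
The \emph{information state} $J(D)$ of a dialogue $D$ is what remains of $I$ when
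each move $\pdef{z}{y}$ of $D$ discards the AFs in which $z$ does not attack $y$,
and each move $\pneg{y}{x}$ discards those in which $y$ attacks $x$.
\end{definition}

For the rest of this section, fix an AAF $M=(F,I)$ and an AF $G=(B,\to)\in I$. The
notions of section~\ref{sec:prelim} all refer to $G$. Call a sequence of moves
\emph{true} if $z\to y$ for each of its moves $\pdef{z}{y}$, and $y\not\to x$ for
each of its moves $\pneg{y}{x}$. Then $G\in J(D)$ just says that $D$ is true.

The next lemma, valid for both kinds of reply, identifies one round of dialogue
with one application of $d$.

\begin{lemm}\label{lem:round}
Let $x\in B$.
\begin{enumerate}
\item[(a)] The defenders of a true reply to $x$ lie in $B$, and together they
defend $x$.
\item[(b)] Let $x\in d(Y)$ have finitely many $\att_I$-attackers, and let a true
continuation $H_z$ be given for each $z\in Y$. Then there is a true reply to $x$
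that negates the attacks on $x$ absent from $G$, and answers each other attack on
$x$ by a defender $z\in Y$ followed by $H_z$.
\end{enumerate}
\end{lemm}

\begin{proof}
Since $G\in I$, every attack of $G$ belongs to $\att_I$.
(a) Each defender attacks something in $G$, so it lies in $B$. If $y\to x$, then
OPP raises this attack and a true reply cannot negate it, so $z\to y$ for some
defender $z$.
(b) For each $y\to x$ choose $z\in Y$ with $z\to y$. The sequence described is
then finite and true.
\end{proof}

\subsection{Skeptical explanation dialogues}

\begin{thm}\label{thm:skeptical}
Let $M=(F,I)$ be a finitely branching AAF, $G=(B,\to)\in I$ and $X$ an
observation. Then $G$ explains skeptical support for $X$ iff there is a skeptical
explanation dialogue $D$ for $X\cap B$ with $G\in J(D)$. The ``if'' direction
holds without finite branching.
\end{thm}

\begin{proof}
Let $W$ be the set of arguments in $B$ that have a true skeptical reply. The
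required dialogue exists iff $X$ meets $W$.

\emph{(If:)} We show that each $x\in W$ lies in every complete extension $E$, by
induction on the length of a true reply to $x$. Its defenders have shorter true
replies, so lemma~\ref{lem:round}(a) and the induction hypothesis give
$x\in d(E)=E$.

\emph{(Only if:)} By lemma~\ref{lem:round}(b), $W$ is closed. By
lemma~\ref{lem:between} with $E_0=\emptyset$, it contains a complete extension.
Since $X$ meets that extension, it meets $W$.
\end{proof}

\subsection{Credulous explanation dialogues}

Credulous dialogues are subject to one more condition~\cite[Definition
10]{booth}.

\begin{definition}
A dialogue is \emph{conflict-free} if, whenever it contains both $\opp{u}{y}$ and
$\opp{y}{v}$, it also contains $\pneg{y}{v}$.
\end{definition}

\begin{thm}\label{thm:credulous}
Let $M=(F,I)$ be a finitely branching AAF, $G=(B,\to)\in I$ and $X$ an
observation. Then $G$ explains credulous support for $X$ iff there is a
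conflict-free credulous explanation dialogue $D$ for $X\cap B$ with $G\in J(D)$.
The ``if'' direction holds without finite branching.
\end{thm}

\begin{proof}
\emph{(If:)} Fix a derivation of $D$ by definition~\ref{def:reply}, starting from
$x\in X\cap B$. Let $E$ be the set of arguments that receive a reply in it. Each
of them is $x$ or a defender, so $x\in E\subseteq B$. An argument enters a memory
only on receiving a reply, so every defender lies in $E$. Hence
$E\subseteq d(E)$ by lemma~\ref{lem:round}(a).

Suppose that $y\to v$ with $y,v\in E$. Since $E$ defends $v$, there is some
$u\to y$. The replies to $y$ and $v$ contain $\opp{u}{y}$ and $\opp{y}{v}$, so $D$
contains $\pneg{y}{v}$, which is impossible as $D$ is true. Thus $E$ is
admissible, and lemma~\ref{lem:between} with $C=B$ gives a complete extension
containing $x$.

\emph{(Only if:)} Let $E$ be a complete extension that meets $X$. We claim that
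for all $x\in E$ and $Z\subseteq E$ there is a true credulous reply to $(x,Z)$ in
which
\begin{equation}\tag{$*$}
\text{every move $\opp{y}{v}$ has $v\in E$, and is negated if $y\not\to v$.}
\end{equation}
Use induction on $|E\setminus Z|$. For $z\in Z$ let $H_z$ be empty, and for
$z\in E\setminus Z$ let $H_z$ be a reply to $(z,Z\cup\{z\})$ given by the induction
hypothesis. Lemma~\ref{lem:round}(b) with $Y=E$ proves the claim.

Now take $x\in X\cap E$ and $Z=\{x\}$, and append $\win$. If this dialogue contains
$\opp{u}{y}$ and $\opp{y}{v}$, then $y,v\in E$ by $(*)$. Hence $y\not\to v$, and by
$(*)$ it contains $\pneg{y}{v}$.
\end{proof}

\begin{remark}\label{rem:conditions}
The statements in~\cite{booth} have $X$ in place of $X\cap B$, and do not mention
finite branching. Both points need attention.

Support by $G$ is defined in~\cite[Definition 3]{booth} only for $X\subseteq B$,
and then $X\cap B=X$. For other $X$ the intersection is necessary. Take
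$F=(\{x\},\emptyset)$, $G=(\emptyset,\emptyset)$ and $I=\{F,G\}$. The dialogue
$D=(\ok,\win)$ for $\{x\}$ has $G\in J(D)$, but $x$ is in no extension of $G$.

For finite branching, let $I$ consist of the same $F$ and the AFs
$(\{x,y_i\},\{(y_i,x)\})$ for infinitely many arguments $y_i$. Then $F$ supports
$\{x\}$ in both senses, yet no finite sequence is a reply to $x$.

In fact the proofs use no more finiteness than is necessary. They apply
lemma~\ref{lem:round}(b) only to arguments lying in every complete extension of
$G$ (the members of $d(W)$ in theorem~\ref{thm:skeptical}) or in some complete
extension (theorem~\ref{thm:credulous}). If such an argument $x$ has infinitely
many $\att_I$-attackers, the corresponding equivalence fails for $X=\{x\}$. So the
proofs cover every $M$ and $G$ for which the equivalence holds for all
$X\subseteq B$.
\end{remark}

\section{Abduction in logic programming}\label{sec:lp}

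We now turn to the instantiation theorem. The idea is that the operator $n$ and
the Gelfond--Lifschitz operator are composites of the same two maps, taken in
opposite orders.

\subsection{Logic programs and partial stable semantics}

A \emph{logic program} $P$ is a finite set of ground rules
\[
r:\qquad p\leftarrow q_1,\dots,q_k,\naf s_1,\dots,\naf s_m \qquad (k,m\ge 0).
\]
An atom is identified with the rule that has it as head and has no premises. A
set $K$ of atoms \emph{blocks} $r$ if it contains some $s_j$. Let $\gamma(K)$ be
the least set of atoms that contains $p$ whenever it contains $q_1,\dots,q_k$, for
each rule $r$ not blocked by $K$. The operator $\gamma$ reverses inclusions.

We write a 3-valued interpretation as a pair $(T,K)$ with $T\subseteq K$, where $T$
holds the true atoms and $K$ the atoms that are not false. Its
reduct~\cite{przymusinski} replaces each $\naf s$ by a constant, which is true iff
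$s\notin K$ and is not false iff $s\notin T$. A model of the reduct must make a
head true when all its premises are true, and not false when none of them is
false. So the least model of the reduct is $(\gamma(K),\gamma(T))$. The pair
$(T,K)$ is a \emph{partial stable model} if it equals this least model. Therefore
$T$ is the set of true atoms of a partial stable model iff
\begin{equation}\label{eq:psm}
T=\gamma(\gamma(T))\subseteq\gamma(T).
\end{equation}
An atom is a \emph{skeptical} (resp.\ \emph{credulous}) \emph{consequence} of $P$ if
it lies in every (resp.\ some) such $T$.

\subsection{Logic programming as argumentation}

\begin{definition}[\cite{wu,booth}]
The arguments of the AF $G_P$ are the triples generated as follows. Let $r\in P$
be a rule as displayed above, and let $(q_i,R_i,N_i)$ be an argument with
$r\notin R_i$ for each $1\le i\le k$. Then
\[
\Bigl(p,\ \{r\}\cup\textstyle\bigcup_i R_i,\
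\{s_1,\dots,s_m\}\cup\bigcup_i N_i\Bigr)
\]
is an argument, with \emph{conclusion} $p$. An argument attacks $(p',R',N')$ iff
its conclusion lies in $N'$.
\end{definition}

Let $c(E)$ be the set of conclusions of the arguments in $E$.

\begin{lemm}\label{lem:lp}
The sets $c(E)$, for $E$ a complete extension of $G_P$, are exactly the solutions
of~\eqref{eq:psm}.
\end{lemm}

\begin{proof}
Let $\alpha(K)$ be the set of arguments $(p,R,N)$ with $N\cap K=\emptyset$. The map
$\alpha$ reverses inclusions, and $n=\alpha c$ by the definition of attack.

We check that $\gamma=c\alpha$. An argument in $\alpha(K)$ is built from rules not
blocked by $K$, so $c\alpha(K)\subseteq\gamma(K)$. For the converse, take an
unblocked rule $r$ and arguments $(q_i,R_i,N_i)\in\alpha(K)$ for its positive
premises. We need an argument in $\alpha(K)$ for its head $p$. If no $R_i$
contains $r$, apply $r$. If $r\in R_i$, then the construction of $(q_i,R_i,N_i)$
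has already applied $r$, producing an argument $(p,R,N)$ with $N\subseteq N_i$.

Now let $E$ be complete, so that $E=nn(E)\subseteq n(E)$. Applying $c$ and using
$cn=c\alpha c=\gamma c$ gives~\eqref{eq:psm} for $T=c(E)$. Conversely, let $T$
satisfy~\eqref{eq:psm} and put $E=\alpha\gamma(T)$. Then
\[
c(E)=\gamma\gamma(T)=T,\qquad
n(E)=\alpha(T)\supseteq E,\qquad
nn(E)=\alpha c\alpha(T)=E.\qedhere
\]
\end{proof}

\subsection{Instantiated abduction}

\begin{definition}[\cite{inoue,booth}]
An \emph{abductive logic program} is a pair $(P,U)$ of a logic program $P$ and a
set $U$ of its atoms. A \emph{hypothesis} is a pair $\Delta=(\Delta^+,\Delta^-)$ of
disjoint subsets of $U$. It \emph{skeptically} (resp.\ \emph{credulously})
\emph{explains} an atom $Q$ if $Q$ is a skeptical (resp.\ credulous) consequence of
$P_\Delta=(P\cup\Delta^+)\setminus\Delta^-$. The AAF of $(P,U)$ is $(G_P,I)$, where
$I$ consists of the AFs $G_{P_\Delta}$ for all hypotheses $\Delta$.
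\end{definition}

\begin{thm}\label{thm:lp}
Let $(G_P,I)$ be the AAF of $(P,U)$, and let $X_Q$ be the set of arguments with
conclusion $Q$ that occur in some member of $I$. A hypothesis $\Delta$ skeptically
(resp.\ credulously) explains $Q$ iff $G_{P_\Delta}$ explains skeptical (resp.\
credulous) support for $X_Q$.
\end{thm}

\begin{proof}
A complete extension $E$ of $G_{P_\Delta}$ meets $X_Q$ iff $Q\in c(E)$. Apply
lemma~\ref{lem:lp} to $P_\Delta$.
\end{proof}

Here $I$ is finite, so theorems~\ref{thm:skeptical} and~\ref{thm:credulous} apply
to this AAF.

\begin{remark}\label{rem:query}
In~\cite[Theorem 4]{booth} the set $X_Q$ contains only arguments of $G_P$. That
version agrees with theorem~\ref{thm:lp} when $\Delta$ creates no new argument for
$Q$, but it can fail otherwise. For $P=\{q\leftarrow s\}$ and $U=\{s\}$, the
hypothesis $(\{s\},\emptyset)$ explains $q$ in both senses, while $G_P$ has no
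arguments at all.
\end{remark}

\section{Related work}\label{sec:related}

The closest work is that of Booth et al.~\cite{booth}, to whom the three theorems
are due, apart from the amendments above. Skeptical soundness by induction on the
dialogue, and the outline of the credulous proof, are already in their sketches.
What the present proof removes is the auxiliary AF of their Proposition~1, all use
of the grounded extension and its iterative construction, and the induction on
stages. Lemma~\ref{lem:round} analyses the moves once for all four implications,
and lemma~\ref{lem:between} replaces every appeal to Dung's theory. Rienstra's
thesis~\cite{rienstra} belongs to the same line of work, but its proofs were not
available to us for comparison.

For a single AF, soundness and completeness of such games are classical. See
Modgil and Caminada~\cite{modgil} for the grounded and preferred games, and Dung
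et al.~\cite{dkt} for reading an admissible set off a dispute tree.
Grossi~\cite{grossi} obtains the adequacy of argument games by importing results
on evaluation games from modal logic. Our treatment of $W$ uses only the familiar
principle that an inductively defined set is the least set closed under its
rules~\cite{aczel}.

Lemma~\ref{lem:between} is a form of Dung's fundamental lemma~\cite{dung}. Grossi
and Modgil~\cite{grossimodgil}, who attribute the operator $n$ to Pollock, show
that $d$ preserves admissibility and construct complete extensions by iterating
it.

The correspondence in lemma~\ref{lem:lp} is due to Wu et al.~\cite{wu}, and
extends Dung's result on the well-founded semantics~\cite{dung}. The operator
$\gamma$ comes from Gelfond and Lifschitz~\cite{gl}, and conditions such
as~\eqref{eq:psm} belong to the theory of alternating
fixpoints~\cite{vangelder,youyuan}. Passing between the fixed points of two
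composites $fg$ and $gf$ is a standard device, often called the rolling rule.

\section{Conclusions and future work}\label{sec:conclusion}

For finitely branching AAFs, and dialogues that start inside the explaining AF,
soundness and completeness come down to two facts. A true round of dialogue is one
application of the defence operator, and a complete extension lies between any
admissible set and any closed superset. The instantiation theorem, with its
observation corrected, comes down to the identities $n=\alpha c$ and
$\gamma=c\alpha$.

Booth et al.\ ask whether the dialogues can be made to return only preferred
explanations, for instance minimal ones. Our proof considers one member of $I$ at a
time, so it leaves this question open.

\end{document}
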